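\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{thm-restate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\DCE}{\mathsf{DCE}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mQ}{\mathcal{Q}}

\title{High dimensional online calibration in $(d\eps)^{(2+o(1))/\eps}$ rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online forecaster reports a distribution over $d$ outcomes on each of $T$ days. How large must $T$ be for its average $\ell_1$ calibration error to fall to $\eps$? Peng showed that $d^{\tilde O(1/\eps^2)}$ days are enough. Later work lowered this to $d^{(2+o(1))/\eps}$, which is optimal when $d$ is very large compared with $1/\eps$.

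We show that the correct base of the exponential is $d\eps$. We give a forecaster that is $\eps$-calibrated after $(d\eps)^{(2+o(1))/\eps}$ days, and we prove a matching lower bound for accuracies down to $\eps=d^{-1/2+o(1)}$. For $\eps=d^{-\theta}$ with $0<\theta<1/2$, the optimal number of days is thus $d^{(2-2\theta+o(1))/\eps}$. For each fixed $\eps\in(0,2)$ it is $d^{2/\eps+o(1)}$. The forecaster commits to one prediction per day and faces an adaptive adversary, while the lower bound uses an oblivious one.

For small $\eps$, our forecaster sorts the days online into classes within which the outcome frequencies can lose little entropy, and applies the harmonic weights of Fishelson and Mohri to each class. The lower bound replaces the labels of a random tree by short fingerprints, and uses a small amount of probability to cancel their collisions exactly.
\end{abstract}

\section{Introduction}
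Consider a forecaster who, on each day $t\in[T]$, reports a distribution $p_t\in\Delta_d$ over $d$ possible outcomes and then learns the outcome $X_t$. Calibration asks that the reports can be taken at face value: over the days on which $p$ is reported, the outcome frequencies should be near $p$. Viewing $X_t$ as a standard basis vector, the error is
\[
\sum_{p\in\Delta_d}\Big\|\sum_{t\in[T]}(X_t-p)\cdot\one[p_t=p]\Big\|_1 ,
\]
and the forecaster is \emph{$\eps$-calibrated} if this has expectation at most $\eps T$. The error never exceeds $2T$, so the range of interest is $0<\eps<2$.

The criterion goes back to \cite{Daw82}. Foster and Vohra \cite{FV97,FV98} proved that a randomized forecaster can meet it against any adversary. Their method discretizes the simplex and takes $(1/\eps)^{O(d)}$ days.

\paragraph{High dimensional calibration}
Whether calibration can be achieved efficiently for large $d$ was asked in \cite{AM11,HK12}. Peng \cite{Pen25} gave a forecaster that needs only $d^{\tilde O(1/\eps^2)}$ days, and Fishelson and Mohri \cite{FM26} improved this to $d^{O(1/\eps)}$. Zou \cite{Zou26} showed that $d^{(2+o(1))/\eps}$ days are necessary and sufficient in high dimensions, and that $d^{\Omega(1/\eps)}$ days are necessary once $d\ge\eps^{-3}$.\footnote{Our description of the results and methods of \cite{Zou26} follows the account given in \cite{Tan27}.}

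Accuracy $\eps=1/\mathsf{poly}(d)$ has been of interest since \cite{HK12}. In that regime, to our knowledge, the known bounds on $\log T$ differ by at least a constant factor, and it was open whether the forecaster or the lower bound should be improved. We show that both should be.

\subsection{Our results}
Throughout, $d$ exceeds a sufficiently large absolute constant, and
\[
\lambda:=\sqrt{\log d\cdot\log\log d},\qquad\text{so that } e^{O(\lambda)}=d^{o(1)}.
\]
Our first result is a faster forecaster.

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every $\eps\in[1/d,2)$, there is a randomized forecaster that is $\eps$-calibrated against every adaptive adversary at every horizon
\[
T\ \ge\ \big(d\eps\cdot e^{C\lambda}\big)^{2/\eps}.
\]
If $\eps\le1/\log d$, the factor $e^{C\lambda}$ can be replaced by $(\log d)^C$.
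\end{restatable}

The second result shows that both the base $d\eps$ and the exponent $2/\eps$ are right.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
There is an absolute constant $C$ with the following property. Suppose that $d^{-1/2}e^{C\lambda}\le\eps\le2-1/\log d$ and
\[
1\ \le\ T\ \le\ \big(d\eps\cdot e^{-C\lambda}\big)^{2/\eps}.
\]
Then there is an oblivious adversary against which every forecaster has expected calibration error greater than $\eps T$. The same holds for the distributional calibration error.
\end{restatable}

Let $T^*(d,\eps)$ be the least horizon at which $\eps$-calibration can be guaranteed. In the whole range of Theorem~\ref{thm:lower}, the two theorems give
\[
\log T^*(d,\eps)=\frac2\eps\Big(\log(d\eps)\pm O(\lambda)\Big).
\]
We single out two cases.
\begin{itemize}
\item {\bf Polynomial accuracy.} If $\eps=d^{-\theta}$ for a fixed $\theta\in(0,1/2)$, then $T^*=d^{(2-2\theta+o(1))/\eps}$. Our forecaster reduces the previous number of days to its $(1-\theta+o(1))$-th power, and no further power can be saved.
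\item {\bf Constant accuracy.} For each fixed $\eps\in(0,2)$, we have $T^*=d^{2/\eps+o(1)}$ as $d\to\infty$. The constant $2$ is that of \cite{Zou26}. Our bounds show that the degree is exactly $2/\eps$: it is not rounded to an integer, and it does not increase when predictions have to be sampled.
\end{itemize}
We make no claim of optimality below the range of Theorem~\ref{thm:lower}. Our forecasters run in time polynomial in $d$ and $T$, but they do more work per day than the forecaster of \cite{Pen25}.

\subsection{Related work}
\paragraph{Online calibration}
For two outcomes, the central question is the exponent of $T$ in the optimal error; see \cite{QV21,DDF25,Noa26}. For many outcomes, \cite{Pen25} built on the swap regret algorithms of \cite{PR24,DDFG24}, and also proved a lower bound of $d^{\tilde\Omega(\log(1/\eps))}$. The work \cite{FGMS25} extended the algorithm to general convex sets and norms, and raised the lower bound to $\exp(\mathsf{poly}(1/\eps))$. Harmonic weights, and their analysis through the discrete Hilbert transform, were introduced in \cite{FM26}. After the result of \cite{Zou26} for the simplex, Tang \cite{Tan27} found the leading constants for the Euclidean ball and, when $d=(1/\eps)^{\omega(1)}$, for the cube.

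\paragraph{Uses of calibration}
An agent who best responds to calibrated forecasts has small swap regret, which ties calibration to correlated equilibria \cite{FV97}. Weaker and cheaper guarantees for such agents are studied in \cite{KLST23}.

\paragraph{Tools from other areas}
We use a discrete form of Zygmund's $L\log L$ inequality for conjugate functions. Its sharp leading constant is due to Pichorides \cite{Pic72}; see also \cite{ESS02}. We prove the form we need by the classical complex-variable method. Our sorting rule is an instance of Blackwell approachability \cite{Bla56}, and our fingerprints are the polynomial designs of \cite{NW94}.

\subsection{Technique overview}
This subsection is informal. The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsubsection{The forecasting algorithm and its analysis}
The forecaster of \cite{FM26} cuts time into $N$ blocks. After each block it stores a harmonically weighted average of the past, and it replays stored averages with harmonic probabilities. If the blocks have outcome frequencies $y_1,\dots,y_N$ with mean $\bar y$, the sharp $L\log L$ inequality bounds the average error by about
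\[
\frac{2}{\log N}\cdot\frac1N\sum_{h=1}^N\KL(y_h\|\bar y).
\]
The second factor is the drop in entropy from $\bar y$ to a typical block. It is at most $\log d$, which gives $N\approx d^{2/\eps}$.

Our observation is that multiplying the horizon by $e^{O(1/\eps)}$ changes the base only by a constant factor. We can therefore split the days into $e^{O(1/\eps)}$ classes and treat each class separately. With $k\approx1/(\eps\log d)$, that many boxes $\{q:q\le u\}$ with $\|u\|_1\le1+d/k$ cover the simplex. Inside one box the entropy drop is at most $\log(1+d/k)\approx\log(d\eps)$. A day has to be assigned to a class before its outcome is known, but the boxes are convex, so approachability keeps the block frequencies of each class close to its box.

\subsubsection{Sampling at constant accuracy}
Long blocks make the sampling noise negligible, at the price of a factor of at least $d$ in the horizon. This price matters when $\eps$ is a constant. To avoid it, we run harmonic forecasters at many scales, starting from single days, and telescope their entropy drops as in \cite{Pen25}. At a short scale, an outcome that occurs only a few times cannot be sampled accurately, and we charge it the largest possible error. Such an outcome already has nearly the largest possible entropy drop at that scale. The excess charge, summed over all scales, is only $O(\lambda)$.

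\subsubsection{Lower bound}
We start from the randomly labeled trees of \cite{Pen25} and the method of tests in \cite{Zou26,Tan27}. Each day has a test vector that the forecaster cannot anticipate and that detects all later outcome distributions. Each prediction is then judged by the first test on which it scores low.

In the direct construction, the tree has $R\approx2/\eps$ levels and branching $N$, and each level owns $d/R$ labels. The test marks the labels of the upcoming siblings at every level. Later outcomes are marked with probability at least $1/R$, while a prediction puts mass about $NR/d$ on marked labels by chance. This forces $N\ll d/R^2$ and gives the base $d\eps^2$. Subtracting the chance level from the test does not help. The test would become negative on some days, and the forecaster could choose to reuse a prediction on exactly those days.

We give each node a long random tag, so that chance matches are rare, but most outcomes display only a short fingerprint of the tag. This saves a factor of about $R$ in the number of outcomes and introduces false matches. With a small probability, the outcome displays one whole tag. On those outcomes the test takes small negative values, chosen to cancel the false matches \emph{exactly}. As a result, the test is nonnegative on every outcome distribution that the adversary could use.

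\section{Preliminary}
\paragraph{Notation}
Logarithms are natural, $0\log0=0$, and $[n]=\{1,\dots,n\}$. We write $x^+=\max(x,0)$. For vectors, this operation and all inequalities are coordinatewise. Outcome $i$ is identified with the basis vector $e_i$, and $\KL(p\|q)=\sum_ip(i)\log(p(i)/q(i))$. Constants hidden by $O(\cdot)$ are absolute.

\paragraph{Calibrated forecasting}
On day $t$, the forecaster chooses a finitely supported distribution $\mu_t$ over $\Delta_d$, predicts $p_t\sim\mu_t$, and observes $X_t$. We use the two error measures of \cite{Pen25}.

\begin{definition}[Expected and distributional calibration error]
\[
\ECE:=\E\sum_p\Big\|\sum_{t=1}^T(X_t-p)\,\one[p_t=p]\Big\|_1,
\qquad
\DCE:=\sum_p\Big\|\sum_{t=1}^T(X_t-p)\,\mu_t(p)\Big\|_1 .
\]
A forecaster is $\eps$-calibrated at horizon $T$ if $\ECE\le\eps T$.
\end{definition}

\paragraph{Adversary model}
An adaptive adversary may base $X_t$ on everything that happened before day $t$, but does not see the random choices that the forecaster makes on day $t$. An oblivious adversary draws the whole outcome sequence in advance.

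\section{Calibrated forecasting in the optimal number of rounds}\label{sec:upper}

\thmUpper*

\paragraph{Algorithm description}
Let $A_n=\sum_{j=1}^n\frac1{j-1/2}$ and $A_0=0$. For $N\ge1$ we have
\begin{equation}\label{eq:A}
\log N\le A_N\le\log N+2,\qquad \sum_{n=0}^{N-1}(A_N-A_n)=\sum_{j=1}^N\frac j{j-1/2}\le2N .
\end{equation}
Our building block is a finite run of the harmonic forecaster of \cite{FM26}, which we call an \emph{$(N,B,Z)$-epoch}. It consists of $NB$ days, divided in order into $N$ blocks of $B$ days. Let $y_h\in\Delta_d$ be the average outcome of block $h$. At the end of block $s\in[N-1]$, the epoch creates an \emph{entry} that holds the prediction
\[
v_s=\frac1{A_s}\sum_{h\le s}\frac{y_h}{s-h+1/2}\in\Delta_d .
\]
On each day of block $h$, it \emph{offers} each entry $s<h$ with probability $\frac1{Z(h-s-1/2)}$. These offers sum to $A_{h-1}/Z$. To \emph{play} a collection of offers is to draw one entry with the offered probabilities and report its prediction. With the remaining probability the forecaster reports the uniform distribution, and we call the day a \emph{default day}.

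Algorithm~\ref{alg:sort} handles $\eps\le1/\log d$. For an integer $k\ge1$, its classes and their upper envelopes are
\[
\mC=\Big\{c\in\mathbb Z_{\ge0}^d:\sum_ic(i)\le k\Big\},\qquad u_c(i)=\frac{c(i)+1}k .
\]
We have $|\mC|\le(d+1)^k$, $\|u_c\|_1\le1+d/k$ and $1/k\le u_c(i)\le2$. Every $q\in\Delta_d$ satisfies $q\le u_c$ for the class $c(i)=\lfloor kq(i)\rfloor$.

Algorithm~\ref{alg:scale} handles $\eps>1/\log d$. In both algorithms, the choice of $Z$ ensures that the offers played on a day sum to at most one. The absolute constants $C_1$ and $C_2\ge8$ are fixed in the analysis.

\begin{algorithm}[!htbp]
\caption{Forecaster for $1/d\le\eps\le1/\log d$}\label{alg:sort}
\begin{algorithmic}[1]
\State {\bf Parameters} $k=\lceil1/(\eps\log d)\rceil$, $W=(2\log(d\eps)+C_1\log\log d)/\eps$
\State {\bf Parameters} $N=\lceil e^W\rceil$, $B=d^6$, $Z=A_N$
\State Each class $c\in\mC$ runs consecutive $(N,B,Z)$-epochs on the days assigned to it
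\For{$t=1,2,\dots$}
\State Let $z_c$ be the sum of $X_\tau-u_c$ over the days $\tau$ in the unfinished block of $c$ (zero if none)
\State Find a distribution $\pi$ on $\mC$ with $\sum_c\pi(c)\langle z_c^+,e_i-u_c\rangle\le0$ for all $i\in[d]$\label{line:lp}
\State Draw $c_t\sim\pi$, assign day $t$ to $c_t$, and play the offers of the current epoch of $c_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Forecaster for $1/\log d<\eps<2$}\label{alg:scale}
\begin{algorithmic}[1]
\State {\bf Parameters} $W=(2\log d+C_2\lambda)/\eps$, $N=\lceil e^\lambda\rceil$, $L$ the least integer with $N^{L-1}\ge dN^2$
\State {\bf Parameters} $N_1=\dots=N_{L-1}=N$, $N_L=\lceil e^W/N^{L-1}\rceil$
\State {\bf Parameters} $B_0=1$, $B_\ell=N_\ell B_{\ell-1}$, $Z=\sum_{\ell=1}^LA_{N_\ell}$
\State Each level $\ell\in[L]$ runs consecutive $(N_\ell,B_{\ell-1},Z)$-epochs on all days
\For{$t=1,2,\dots$}
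\State Play the combined offers of the $L$ current epochs
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Notation}
We index entries by $a$ and write $v_a$ for the prediction that $a$ holds. Let $a_t$ be the entry drawn on day $t$, if there is one. Let $w_t(a)$ be the probability with which $a$ is offered on that day; in Algorithm~\ref{alg:sort}, this is after $c_t$ has been drawn. Define
\begin{gather*}
D_a=\sum_{t\le T}w_t(a)(X_t-v_a),\qquad
M_a=\sum_{t\le T}\big(\one[a_t=a]-w_t(a)\big)(X_t-v_a),\\
M'_a=\sum_{t\le T}\big(\one[a_t=a]-w_t(a)\big)X_t ,
\end{gather*}
where terms before the creation of $a$ are zero. The realized error vector of entry $a$ is $D_a+M_a$. By the triangle inequality, grouping days by entry instead of by prediction can only increase the error, and any day can be set aside at a cost of at most $2$. The vectors $D_a$ and $M_a$ have coordinate sum zero, and every such vector $x$ satisfies $\|x\|_1=2\sum_ix(i)^+$. In this section, $\eta=1/\log d$.

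\paragraph{Distributional calibration guarantee}
We first bound the vectors $D_a$ of one epoch, one coordinate at a time.

\begin{lemma}\label{lem:epoch}
Consider a completed $(N,B,Z)$-epoch whose block averages $y_1,\dots,y_N$ have mean $\bar y$. There are numbers $r(i)\ge0$ with $\sum_ir(i)=O(N\log\log d)$ such that, for every $i\in[d]$,
\[
\sum_{s=1}^{N-1}D_s(i)^+\le\frac BZ\Big((1+\eta)\sum_{h=1}^Ny_h(i)\log\frac{y_h(i)}{\bar y(i)}+r(i)\Big).
\]
\end{lemma}

\begin{proof}
For a sequence $f_1,\dots,f_N$ of numbers or vectors, let $Hf(s)=\sum_{h=1}^N\frac{f_h}{h-s-1/2}$. We use the following inequality, which is proved afterwards.

\begin{lemma}\label{lem:hilbert}
If $f_1,\dots,f_N\ge0$ have mean $\bar f$, then
\[
\sum_{s=1}^{N-1}|Hf(s)|\le2(1+\eta)\sum_hf_h\log(f_h/\bar f)+O(\log(2/\eta))\sum_hf_h .
\]
\end{lemma}

By the definitions of $v_s$ and of the offers,
\[
D_s=\frac BZ\Big(\sum_{h>s}\frac{y_h}{h-s-1/2}-A_{N-s}v_s\Big)=\frac BZ\Big(Hy(s)+(A_s-A_{N-s})v_s\Big).
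\]
We have $x^+=(|x|+x)/2$ and $\sum_{s=1}^{N-1}\frac1{h-s-1/2}=A_{h-1}-A_{N-h}$. Therefore
\[
\frac ZB\sum_sD_s(i)^+\le\frac12\sum_s|Hy(s)(i)|+\frac12\sum_h|A_{h-1}-A_{N-h}|\,y_h(i)+\sum_s|A_s-A_{N-s}|\,v_s(i).
\]
Apply Lemma~\ref{lem:hilbert} to the first term, and let $r(i)$ be its remainder plus the other two terms. The remainders sum over $i$ to $O(N\log\log d)$. The other two terms sum over $i$ to at most $6N$, by $|A_m-A_n|\le(A_N-A_m)+(A_N-A_n)$ and Eq.~\eqref{eq:A}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hilbert}]
The claim is trivial if $\bar f=0$, and otherwise we scale so that $\bar f=1$.

\medskip\noindent{\bf Step 1.} We derive an identity. The function
\[
F(z)=1+\frac{\mathrm i}\pi\sum_h\frac{f_h}{z-h+\mathrm i}
\]
is analytic with $\operatorname{Re}F\ge1$ on $\{\operatorname{Im}z>-1\}$. Hence $F\log F-F+1$ is analytic there, and it is $O(|z|^{-2})$ at infinity. By Cauchy's theorem, its integral over $\mathbb R$ is zero. On $\mathbb R$, write $F=U+\mathrm iV$, where
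\[
U(x)=1+\sum_hf_hP(x-h),\qquad P(x)=\frac1{\pi(1+x^2)},\qquad \pi V(x)=\sum_h\frac{f_h\,(x-h)}{1+(x-h)^2}.
\]
Taking real parts gives
\begin{equation}\label{eq:identity}
\int_{\mathbb R}U\,\psi(V/U)=\int_{\mathbb R}\phi(U-1),
\end{equation}
where $\psi(x)=x\arctan x-\frac12\log(1+x^2)$ and $\phi(x)=(1+x)\log(1+x)-x$.

\medskip\noindent{\bf Step 2.} We bound the right side of Eq.~\eqref{eq:identity}. On $[0,\infty)$, the function $\phi$ is convex, with $\phi(0)=0$ and $\phi(x)\le x\log(1+x)$. As $P$ is unimodal, $\sum_hP(x-h)\le\int P+\max P\le2$. Jensen's inequality gives $\phi(U(x)-1)\le\frac12\sum_hP(x-h)\phi(2f_h)$. Thus
\[
\int_{\mathbb R}\phi(U-1)\le\sum_hf_h\log(1+2f_h)\le\sum_hf_h\log f_h+2N ,
\]
where the last step uses $f\log(1+2f)\le f\log f+f\log2+1/2$.

\medskip\noindent{\bf Step 3.} We bound the left side from below. The function $\psi$ is even, nonnegative and convex, with $\psi'=\arctan$. Its tangent at $\tan\alpha$ shows that $\psi(x)\ge\alpha|x|+\log\cos\alpha$ for $\alpha\in(0,\pi/2)$. Take $\alpha=\frac\pi{2(1+\eta)}$, for which $\cos\alpha\ge\eta/2$. Since $\int_0^NU\le2N$, Steps 1 and 2 yield
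\begin{equation}\label{eq:V}
\int_0^N\pi|V|\le2(1+\eta)\Big(\sum_hf_h\log f_h+2N+2N\log(2/\eta)\Big).
\end{equation}

\medskip\noindent{\bf Step 4.} We return to the discrete transform. If $|\omega|\ge1/2$ and $|x-\omega|\le1/2$, then
\[
\Big|\frac x{1+x^2}-\frac1\omega\Big|=\frac{|x(\omega-x)-1|}{|\omega|(1+x^2)}\le\frac4{\omega^2}.
\]
Using this with $\omega=s+1/2-h$ gives $|Hf(s)|\le\int_s^{s+1}\pi|V|+4\sum_hf_h(s+1/2-h)^{-2}$. The last term sums over $s$ to $O(N)$, and Eq.~\eqref{eq:V} finishes the proof.
\end{proof}

Next we show that sorting the days reduces the entropy drop from $\log d$ to about $\log(d/k)$.

\begin{lemma}\label{lem:sort}
The distribution $\pi$ in Line~\ref{line:lp} of Algorithm~\ref{alg:sort} always exists. Moreover, summing over all epochs completed by day $T$,
\[
\E\sum_{\mathrm{epochs}}B\sum_{h=1}^N\KL(y_h\|\bar y)\le T\big(\log(1+d/k)+1\big).
\]
\end{lemma}

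\begin{proof}
For every $q\in\Delta_d$, some class has $q\le u_c$, and hence $\langle z_c^+,q-u_c\rangle\le0$. The minimax theorem now provides $\pi$.

For a block $\beta$ of class $c$, finished or not, let $z_\beta$ be the sum of $X_\tau-u_c$ over its days so far. Consider the potential $\Phi=\sum_\beta\|z_\beta^+\|_2^2$. Since $\|(z+x)^+\|_2\le\|z^++x\|_2$, day $t$ increases $\Phi$ by at most
\[
2\langle z_{c_t}^+,X_t-u_{c_t}\rangle+\|X_t-u_{c_t}\|_2^2 .
\]
Given the past and $X_t$, the first term has nonpositive expectation by the choice of $\pi$. The second is at most $4d$. So $\E\Phi\le4dT$ after $T$ days.

Now take a completed epoch of class $c$, and put $\nu=u_c/\|u_c\|_1$. We have
\[
\sum_h\KL(y_h\|\bar y)=\sum_h\KL(y_h\|\nu)-N\,\KL(\bar y\|\nu)\le\sum_h\KL(y_h\|\nu).
\]
If block $\beta$ has average $y$, then $y-u_c=z_\beta/B$. Also $\log(y(i)/u_c(i))\le k\,(y(i)-u_c(i))^+$, because $u_c(i)\ge1/k$. Hence
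\[
\KL(y\|\nu)=\log\|u_c\|_1+\sum_iy(i)\log\frac{y(i)}{u_c(i)}\le\log(1+d/k)+\frac kB\|z_\beta^+\|_2 .
\]
There are at most $T/B$ finished blocks. By Cauchy--Schwarz, the sum in the lemma is at most $T\log(1+d/k)+k\sqrt{\Phi T/B}$. The last term has expectation at most $2kT\sqrt{d/B}\le T$, as $k\le d$ and $B=d^6$.
\end{proof}

\paragraph{Expected calibration error}
The following lemma controls the sampling noise in both algorithms.

\begin{lemma}\label{lem:sample}
Let $\mF$ be a set of pairs $(a,i)$ that may depend on the entire play, and suppose that $|\mF|\le m$ always. Then $\E\sum_{(a,i)\in\mF}|M_a(i)|\le\sqrt{2mT}$, and the same holds for $M'_a$.
\end{lemma}

\begin{proof}
Given the past, the offers of day $t$ and $X_t$, the variable $\one[a_t=a]-w_t(a)$ has mean zero and variance at most $w_t(a)$. So $M_a$ is a sum of martingale differences, and
\[
\E\sum_a\|M_a\|_2^2\le\E\sum_t\sum_aw_t(a)\|X_t-v_a\|_2^2\le2T .
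\]
On every play, the sum over $\mF$ is at most $(m\sum_a\|M_a\|_2^2)^{1/2}$. Take expectations and apply Jensen's inequality. The proof for $M'_a$ is the same.
\end{proof}

\begin{lemma}\label{lem:small}
Let $1/d\le\eps\le1/\log d$. Algorithm~\ref{alg:sort} is $\eps$-calibrated at every horizon $T\ge W|\mC|NB$.
\end{lemma}

\begin{proof}
At most $|\mC|NB\le T/W$ days lie in unfinished epochs, and we set them aside. A day in block $h$ is a default day with probability $(A_N-A_{h-1})/Z$. By Eq.~\eqref{eq:A} and $Z\ge W$, the expected number of default days is at most $3T/W$, and we set these aside too. Summing over the entries of completed epochs, we get
\[
\ECE\le\frac{8T}W+\E\sum_a\|D_a\|_1+\E\sum_a\|M_a\|_1 .
\]
There are at most $T/B$ such entries. By Lemma~\ref{lem:sample}, the last term is at most $T\sqrt{2d/B}\le T/W$, since $W\le d^2$ for large $d$. By Lemmas~\ref{lem:epoch} and~\ref{lem:sort},
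\[
\E\sum_a\|D_a\|_1\le\frac{2T}W\Big((1+\eta)\big(\log(1+d/k)+1\big)+O(\log\log d)\Big).
\]
Finally, $1+d/k\le2d\eps\log d$ and $\eta\log(1+d/k)=O(1)$. Hence $\ECE\le\frac TW(2\log(d\eps)+O(\log\log d))$, where the hidden constant does not depend on $C_1$. Taking $C_1$ to be this constant gives $\ECE\le\eps T$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $1/\log d<\eps<2$. Algorithm~\ref{alg:scale} is $\eps$-calibrated at every horizon $T\ge WB_L$.
\end{lemma}

\begin{proof}
The parameters satisfy $dN^2\le B_{L-1}<dN^3<e^W$. It follows that
\[
e^W\le B_L\le2e^W,\qquad Z\ge\log B_L\ge W,\qquad L\log\log d=O(\lambda).
\]
Also $W=O(\log^2d)$. Setting aside the days after the last multiple of $B_L$ costs at most $2T/W$. It therefore suffices to prove, for $T$ a multiple of $B_L$, that
\begin{equation}\label{eq:goal}
\ECE\le\frac TW\big(2\log d+O(\lambda)\big),
\end{equation}
with a hidden constant independent of $C_2$. The lemma then follows by taking $C_2$ large enough.

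\medskip\noindent{\bf Step 1.} We remove the sampling noise. By Eq.~\eqref{eq:A}, the expected number of default days is at most $2LT/Z$, so
\[
\ECE\le\frac{4LT}Z+2\E\sum_{a,i}\big(D_a(i)+M_a(i)\big)^+ .
\]
Call outcome $i$ \emph{rare} in an epoch if the epoch has level $\ell<L$ and $i$ occurs in it fewer than $N^3$ times. Otherwise call $i$ \emph{frequent}. Let $\mF$ be the set of pairs $(a,i)$ such that $i$ is frequent in the epoch of $a$. A level $\ell<L$ contributes at most $\frac T{B_\ell}\cdot N\cdot\frac{B_\ell}{N^3}$ pairs, and level $L$ contributes at most $dT/B_{L-1}$. Hence $|\mF|\le LT/N^2$.

For $(a,i)\in\mF$, we use $(D_a(i)+M_a(i))^+\le D_a(i)^++|M_a(i)|$. For the other pairs, we use
\[
\big(D_a(i)+M_a(i)\big)^+\le\sum_t\one[a_t=a]X_t(i)=\sum_tw_t(a)X_t(i)+M'_a(i).
\]
The sum of $M'_a(i)$ over all pairs has mean zero. Its sum over the pairs outside $\mF$ therefore has mean at most $\E\sum_{\mF}|M'_a(i)|$. Lemma~\ref{lem:sample} now gives
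\begin{equation}\label{eq:S}
\ECE\le\frac{4LT}Z+\frac{4\sqrt{2L}\,T}N+2\E S,\qquad
S:=\sum_{(a,i)\in\mF}D_a(i)^++\sum_{(a,i)\notin\mF}\sum_tw_t(a)X_t(i).
\end{equation}

\medskip\noindent{\bf Step 2.} We charge $S$ to individual days. Let $n_\ell(t)$ be the number of occurrences of the outcome $X_t$ in the level-$\ell$ epoch containing $t$, and let $n_0(t)=1$. Define
\[
\kappa_\ell(t)=\begin{cases}\log N_\ell&\text{if $X_t$ is rare in that epoch,}\\[2pt]
\log N_\ell-\log\dfrac{n_\ell(t)}{n_{\ell-1}(t)}&\text{otherwise.}\end{cases}
\]
Fix a level-$\ell$ epoch $I$ and an outcome $i$. The blocks of $I$ are epochs of level $\ell-1$, or single days if $\ell=1$. So if $i$ is frequent in $I$, the main term of Lemma~\ref{lem:epoch} is given by
\[
B_{\ell-1}\sum_hy_h(i)\log\frac{y_h(i)}{\bar y(i)}=\sum_{t\in I:\,X_t=i}\kappa_\ell(t).
\]
If $i$ is rare in $I$, we use that the offers of $I$ sum to at most $(\log N_\ell+2)/Z$ on each day. The contribution of $(I,i)$ to $S$ is then at most $\frac1Z\sum_{t\in I:X_t=i}(\kappa_\ell(t)+2)$. Adding up both cases,
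\begin{equation}\label{eq:charge}
S\le\frac{1+\eta}Z\sum_{t=1}^T\sum_{\ell=1}^L\kappa_\ell(t)+\frac TZ\cdot O(L\log\log d).
\end{equation}

\medskip\noindent{\bf Step 3.} We telescope the charges. Since $n_\ell(t)$ is nondecreasing in $\ell$, the levels at which $X_t$ is rare are $1,\dots,\ell^*$ for some $0\le\ell^*<L$, and $n_{\ell^*}(t)<N^3$. Hence
\[
\sum_{\ell=1}^L\kappa_\ell(t)=\log B_L-\log\frac{n_L(t)}{n_{\ell^*}(t)}\le\log\frac{B_L}{n_L(t)}+3\log N .
\]
The average of $\log(B_L/n_L(t))$ over a level-$L$ epoch is the entropy of its outcome frequencies, which is at most $\log d$. Eq.~\eqref{eq:charge} thus gives $S\le\frac TZ(\log d+O(\lambda))$ on every play. Substituting into Eq.~\eqref{eq:S}, and using $\sqrt L/N\le1/W$ for large $d$, proves Eq.~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eps\le1/\log d$, we use Lemma~\ref{lem:small}. Here $k\log d\le2/\eps$ and $\log d\le1/\eps$, so
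\[
\log(W|\mC|NB)=W+O(1/\eps)=\frac2\eps\big(\log(d\eps)+O(\log\log d)\big).
\]
Otherwise we use Lemma~\ref{lem:large}. Here $\log(1/\eps)\le\log\log d\le\lambda$, so
\[
\log(WB_L)\le W+\log(2W)\le\frac2\eps\big(\log(d\eps)+O(\lambda)\big).\qedhere
\]
\end{proof}

\section{Matching lower bound for calibrated forecasting}\label{sec:lower}

\thmLower*

\paragraph{Notations}
The parameters of this section are separate from those of Section~\ref{sec:upper}. Let
\[
\eta=\frac1{\log^2d},\qquad J=\Big\lceil\sqrt{\log d/\log\log d}\,\Big\rceil,\qquad\rho=\frac{\eta^2}J .
\]
Let $R$ be the largest integer with $2(1-10\eta)J/R>\eps$, and put $\gamma=J/R$. Since $\eps\le2-1/\log d$, we have $J\le R\le2J/\eps$. Let $Q$ be a power of two in $[\log^6d,2\log^6d]$, let $M$ be the least multiple of $Q$ with $M\ge R/\eta^2$, and let
\[
N=\Big\lfloor\Big(\frac d{2R}\Big)^{1/J}\Big/Q^2\Big\rfloor .
\]
We have $d^{1/3}\le d/(2R)\le d$, which gives $2\le N\le e^\lambda$ for large $d$. Also $Q^{2J}=e^{O(\lambda)}$ and $M\le(\log d)^{O(1)}/\eps$. By the lower bound on $\eps$, with $C$ large enough,
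\begin{equation}\label{eq:size}
R(NQ^2)^J\le d/2\qquad\text{and}\qquad RJNMQ^{2J}\le\eps^{-2}e^{O(\lambda)}\le d/2 .
\end{equation}

For $w\in[R]$, the \emph{window} $I_w\subseteq[R]$ consists of $w,w+1,\dots,w+J-1$ reduced modulo $R$. Each $r\in[R]$ lies in $I_w$ for exactly $J$ values of $w$. Elements of a window are always compared in the usual order of $[R]$.

A \emph{tag} is a pair $b=(y,\xi)\in[N]\times[M]$, and $y$ is its \emph{digit}. Each tag has a set $S_b\subseteq\mathbb F_Q^2$ of $Q$ \emph{fingerprints}, such that
\begin{equation}\label{eq:design}
|S_b\cap S_{b'}|\le\rho Q\quad\text{for }b\ne b',\qquad\quad
\Pr_{\xi\sim[M]}\big[\varphi\in S_{(y,\xi)}\big]\le\rho\quad\text{for all }y,\varphi .
\end{equation}
To construct these sets, identify $[M]$ with $\mathbb F_Q\times[M/Q]$. Choose distinct polynomials $f_{y,j}$ over $\mathbb F_Q$, for $(y,j)\in[N]\times[M/Q]$, with zero constant term and degree at most $\log d$. There are enough of them because $NM\le d$. For $\xi=(x,j)$, let $S_{(y,\xi)}$ be the graph of $f_{y,j}$ shifted by the constant $x$. Distinct graphs share at most $\log d\le\rho Q$ points, and a uniform $x$ puts a given point on the graph with probability $1/Q\le\rho$.

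\paragraph{Hard sequence}
Algorithm~\ref{alg:hard} defines the adversary. We number the leaves $[N]^R$ of the $N$-ary tree of depth $R$ by $0,1,\dots,N^R-1$ in lexicographic order. Leaf $t$ has digits $(t_1,\dots,t_R)$, and its ancestor at level $r$ is the prefix $t_{\le r}$. Day $t$ uses leaf $t$, and leaf $0$ is not played. By Eq.~\eqref{eq:size}, there are at most $d/2$ main outcomes and at most $d/2$ correcting outcomes, so we may regard them as distinct elements of $[d]$.

\begin{algorithm}[!htbp]
\caption{Hard sequence of length $T<N^R$}\label{alg:hard}
\begin{algorithmic}[1]
\State Give each node $t_{\le r}$, $r\in[R]$, the tag $b(t_{\le r})=(t_r,\xi)$, with its own independent uniform $\xi\in[M]$
\For{$t=1,\dots,T$}
\State $X_t\gets\textsc{Draw}(b(t_{\le1}),\dots,b(t_{\le R}))$
\EndFor
\Procedure{Draw}{$b_1,\dots,b_R$}\Comment{$y_r$ is the digit of $b_r$}
\State Draw $w\in[R]$ and $\varphi_r\in S_{b_r}$ ($r\in[R]$), uniformly and independently
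\State With probability $1-\eta$, return the \emph{main outcome} $(w,(y_r,\varphi_r)_{r\in I_w})$
\State Otherwise draw $r\in I_w$ uniformly and return the \emph{correcting outcome} $(w,r,b_r,(\varphi_j)_{j\in I_w})$
\EndProcedure
\end{algorithmic}
\end{algorithm}

For any tag vector $\mathbf b=(b_1,\dots,b_R)$, let $q_{\mathbf b}\in\Delta_d$ be the law of $\textsc{Draw}(\mathbf b)$. Let $\mQ$ be the convex hull of all the $q_{\mathbf b}$; this set is not random. We write $q_t\in\mQ$ for the law used on day $t$. Let $\mH_s$ consist of $X_1,\dots,X_s$ and the tags on the paths to leaves $0,\dots,s$.

The main step is the construction of the tests.

\begin{lemma}\label{lem:tests}
For each $0\le s<T$ there is a vector $g_s\in\mathbb R^d$, determined by the tags, such that:
\begin{enumerate}
\item[(a)] every coordinate of $g_s$ equals $1$ or lies in $[-\eta,0]$;
\item[(b)] $\langle g_s,q\rangle\ge0$ for every $q\in\mQ$;
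\item[(c)] $\langle g_s,q_t\rangle\ge(1-2\eta)\gamma$ for every $t>s$;
\item[(d)] $\E[\langle g_s,q\rangle\mid\mH_s]\le\eta^2\gamma$ for every fixed $q\in\mQ$;
\item[(e)] $\Pr[g_s(i)=1\mid\mH_s]\le\eta^2$ for every $i\in[d]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$. Let $a_r=b(s_{\le r})$ be the current tag at level $r$. For $y>s_r$, let $a_{r,y}=b(s_1,\dots,s_{r-1},y)$ be the tag of the upcoming sibling with digit $y$. Such a sibling lies on no path to a leaf in $\{0,\dots,s\}$, so $a_{r,y}$ is independent of $\mH_s$.

\medskip\noindent{\bf Step 1.} We define the test. Put
\[
U_{r,y}=\begin{cases}S_{a_{r,y}}\setminus S_{a_r}&y>s_r,\\ \emptyset&y\le s_r,\end{cases}
\qquad\qquad
G_{w,r}(\varphi)=\prod_{j\in I_w,\ j<r}\one[\varphi_j\in S_{a_j}].
\]
For a tag $b$ with digit $y$, define its overlap and its match indicator by
\[
o_r(b)=\frac{|S_b\cap U_{r,y}|}Q,\qquad m_r(b)=\one[\,y>s_r\text{ and }b=a_{r,y}\,].
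\]
The tags $a_{r,y}$ and $a_r$ have different digits, so they are distinct. Eq.~\eqref{eq:design} therefore gives
\begin{equation}\label{eq:overlap}
o_r(b)\ge1-\rho\ \text{ if }m_r(b)=1,\qquad o_r(b)\le\rho\ \text{ if }m_r(b)=0 .
\end{equation}
On main and correcting outcomes respectively, set
\begin{align*}
g_s\big(w,(y_r,\varphi_r)_{r\in I_w}\big)&=\sum_{r\in I_w}G_{w,r}(\varphi)\,\one[\varphi_r\in U_{r,y_r}],\\
g_s\big(w,r,b,(\varphi_j)_{j\in I_w}\big)&=-\frac{(1-\eta)J}\eta\,G_{w,r}(\varphi)\,o_r(b)\,\big(1-m_r(b)\big).
\end{align*}
Set $g_s=0$ on the unused elements of $[d]$.

In the first line, term $r$ can be nonzero only if $r$ is the smallest index in $I_w$ with $\varphi_r\notin S_{a_r}$. So the sum is $0$ or $1$. By Eq.~\eqref{eq:overlap}, the second line lies in $[-J\rho/\eta,0]=[-\eta,0]$. This proves (a).

\medskip\noindent{\bf Step 2.} We evaluate the test on an arbitrary $q_{\mathbf b}$. Let $\bar G_{w,r}\in[0,1]$ be the mean of $G_{w,r}(\varphi)$ when each $\varphi_j$ is uniform in $S_{b_j}$. Since $G_{w,r}$ does not involve $\varphi_r$, the main outcomes contribute
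\[
\frac{1-\eta}R\sum_{w}\sum_{r\in I_w}\bar G_{w,r}\,o_r(b_r)
\]
to $\langle g_s,q_{\mathbf b}\rangle$. A correcting outcome with a given pair $(w,r)$ has probability $\eta/(RJ)$, so the correcting outcomes contribute
\[
-\frac{1-\eta}R\sum_w\sum_{r\in I_w}\bar G_{w,r}\,o_r(b_r)\big(1-m_r(b_r)\big).
\]
All terms without a match cancel, and we are left with
\begin{equation}\label{eq:cancel}
\langle g_s,q_{\mathbf b}\rangle=\frac{1-\eta}R\sum_w\sum_{r\in I_w}\bar G_{w,r}\,o_r(b_r)\,m_r(b_r).
\end{equation}
Every term is nonnegative, which proves (b).

\medskip\noindent{\bf Step 3.} Let $t>s$, let $\mathbf b$ be the tag vector of leaf $t$, and let $r$ be the first level with $t_r\ne s_r$. Then $t_r>s_r$ and $b_r=a_{r,t_r}$, so $m_r(b_r)=1$. Also $b_j=a_j$ for all $j<r$, so $\bar G_{w,r}=1$ for each of the $J$ windows that contain $r$. Eqs.~\eqref{eq:overlap} and~\eqref{eq:cancel} give $\langle g_s,q_t\rangle\ge(1-\eta)(1-\rho)\gamma$, which proves (c).

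\medskip\noindent{\bf Step 4.} For a fixed tag $b$, we have $\E[m_r(b)\mid\mH_s]\le1/M$. By Eq.~\eqref{eq:cancel}, $\langle g_s,q_{\mathbf b}\rangle\le\gamma\sum_rm_r(b_r)$. For fixed $\mathbf b$, this has conditional mean at most $\gamma R/M\le\eta^2\gamma$, and (d) follows by linearity.

Finally, $g_s(i)=1$ requires $i$ to be a main outcome with $y_r>s_r$ and $\varphi_r\in S_{a_{r,y_r}}$ for some $r\in I_w$. By Eq.~\eqref{eq:design}, this has conditional probability at most $J\rho=\eta^2$. This proves (e).
\end{proof}

We now turn the tests into a bound on the error. Property (d) covers only predictions in $\mQ$, so we also charge the forecaster for the distance of its predictions from $\mQ$.

\begin{lemma}\label{lem:error}
For every $1\le T<N^R$ and every forecaster, both $\E[\DCE]$ and $\ECE$ are at least $2(1-10\eta)\gamma T$ against Algorithm~\ref{alg:hard}.
\end{lemma}

\begin{proof}
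The adversary is oblivious, so we may fix the random choices of the forecaster. Then $\mu_t$ is a function of $X_1,\dots,X_{t-1}$, and only finitely many predictions can occur. The claim for $\ECE$ is the special case in which each $\mu_t$ is a point mass. Write $\mathcal E=\E[\DCE]$.

Suppose that a vector $h_p$ is chosen for each $p$ as a function of the tags alone. Given all the tags and the earlier outcomes, $X_t$ has mean $q_t$. Hence
\begin{equation}\label{eq:mean}
\E\sum_p\Big\langle h_p,\sum_t\mu_t(p)(X_t-p)\Big\rangle=\E\sum_t\sum_p\mu_t(p)\langle h_p,q_t-p\rangle .
\end{equation}

\medskip\noindent{\bf Step 1.} Let $\hat p$ be a point of $\mQ$ nearest to $p$ in $\ell_1$, and let $\delta(p)=\|p-\hat p\|_1$. By duality, there is $h_p\in[-1,1]^d$ with $\langle h_p,q-p\rangle\ge\delta(p)$ for all $q\in\mQ$. Eq.~\eqref{eq:mean} gives
\begin{equation}\label{eq:dist}
\mathcal E\ge\E\sum_t\sum_p\mu_t(p)\,\delta(p).
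\end{equation}

\medskip\noindent{\bf Step 2.} Say that $s$ is \emph{good} for $p$ if $\langle g_s,p\rangle\le\eta\gamma+2\eta\,\delta(p)$. By Lemma~\ref{lem:tests}(a),
\[
\langle g_s,p\rangle\le\langle g_s,\hat p\rangle+\sum_i\one[g_s(i)=1]\cdot|p(i)-\hat p(i)|+\eta\,\delta(p).
\]
Condition on $\mH_s$. By (b), (d) and Markov's inequality, the first term exceeds $\eta\gamma$ with probability at most $\eta$. By (e) and Markov's inequality, the second exceeds $\eta\,\delta(p)$ with probability at most $\eta$. Since $\mH_{t-1}$ determines $\mu_t$, we obtain for each $t\in[T]$ that
\begin{equation}\label{eq:good}
\E\sum_p\mu_t(p)\,\one[t-1\text{ is good for }p]\ge1-2\eta .
\end{equation}

\medskip\noindent{\bf Step 3.} Let $g^p=g_s$ for the first $s$ that is good for $p$, and let $g^p=0$ if there is none. This vector depends only on $p$ and the tags. We always have
\[
\langle g^p,p\rangle\le\eta\gamma+2\eta\,\delta(p),\qquad
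\langle g^p,q_t\rangle\ge(1-2\eta)\gamma\cdot\one[t-1\text{ is good for }p].
\]
The second inequality follows from (c) when $t-1$ is good, because the first good index is then smaller than $t$. Otherwise it follows from (b).

Since $g^p\in[-\eta,1]^d$, every vector $x$ with coordinate sum zero satisfies $\langle g^p,x\rangle\le\frac{1+\eta}2\|x\|_1$. Applying Eq.~\eqref{eq:mean} to $g^p$, and then Eqs.~\eqref{eq:dist} and~\eqref{eq:good}, we get
\[
\frac{1+\eta}2\,\mathcal E\ge(1-2\eta)^2\gamma T-\eta\gamma T-2\eta\,\mathcal E .
\]
Therefore $\mathcal E\ge2\gamma T\cdot\frac{1-5\eta}{1+5\eta}\ge2(1-10\eta)\gamma T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:error} and the choice of $R$, the error exceeds $\eps T$ whenever $1\le T<N^R$. It remains to estimate $N^R$. Rounding down in the definition of $N$ loses at most a factor of two, and $R\le2J/\eps$. Hence
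\[
J\log N\ge\log\frac{d\eps}{4J}-J\log(2Q^2)=\log(d\eps)-O(\lambda).
\]
The maximality of $R$ gives $R\ge2(1-10\eta)J/\eps-1$. Moreover, $\eta J\log N\le\eta\log d\le1$ and $\log N\le\lambda\le2\lambda/\eps$. Thus
\[
R\log N\ge\frac2\eps(1-10\eta)J\log N-\log N\ge\frac2\eps\big(\log(d\eps)-O(\lambda)\big).
\]
For $C$ large enough, every $T$ in the statement is therefore smaller than $N^R$.
\end{proof}

\end{document}
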